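\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Env}{\mathcal E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Concave piecewise-linear total variation on a tree:\\ tight quasi-polynomial bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact minimization on $n$-node trees of energies with piecewise-quadratic unary terms, each with $O(1)$ pieces, and pairwise terms $w_{ij}\varphi(|x_j-x_i|/\theta_{ij})$, where $\varphi$ is a fixed concave, non-decreasing, piecewise-linear function. Previous work gave an exponential bound on the size of the dynamic programming messages. We show that if $\varphi$ has two distinct positive slopes, then the worst-case size is $n^{(1/2+o(1))\log_2 n}$. Dynamic programming therefore takes quasi-polynomial time, and we prove that under the Exponential Time Hypothesis no algorithm takes time $n^{o(\log n)}$. Both lower bounds hold already for least-squares unary terms with non-uniform weights. In the remaining case, which is total variation with or without truncation, the messages have polynomial size.
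\end{abstract}

\section{Introduction}\label{sec:intro}
Let $(V,E)$ be a tree with $n$ nodes. We are interested in the exact solution of
\begin{equation}
\min_{x\in\R^n} f(x),\qquad f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_j-x_i).
\label{eq:main}
\end{equation}
Call a continuous piecewise-linear function $g$ with $g(0)=0$ {\em admissible} if it is concave and non-increasing on $(-\infty,0]$, and concave and non-decreasing on $[0,+\infty)$. Unless stated otherwise, two assumptions are in force:
\begin{itemize}
\item {\em Each $f_i$ is continuous and piecewise-quadratic, each $f_{ij}$ is admissible, and every term has $O(1)$ pieces.}
\item {\em The infimum of $f$ is finite. In statements about running time, all coefficients and breakpoints are rational and given in binary.}
\end{itemize}

Kolmogorov, Pock and Rolinek~\cite{KPR} solve~\eqref{eq:main} by passing messages, which are functions of one real variable. For non-convex piecewise-linear unaries and total variation (TV) terms $w_{ij}|t|$, they show that messages have $O(n)$ pieces, and obtain an $O(n^2)$ algorithm. They also describe two extensions, to admissible pairwise terms and to piecewise-quadratic unaries~\cite[Sec.~3.3]{KPR}, and leave open the possibility that messages then grow exponentially. We determine what happens when both extensions are used: the growth is never exponential, but it can be superpolynomial.

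A {\em shape} is an even admissible function $\varphi\not\equiv0$ with rational breakpoints and slopes. A {\em $\varphi$-instance} is an instance of~\eqref{eq:main} with
\begin{equation}
f_i(z)=a_i(z-y_i)^2,\quad a_i\in\{0,1\},\qquad\quad f_{ij}(t)=w_{ij}\,\varphi(t/\theta_{ij}),\quad w_{ij},\theta_{ij}>0.
\label{eq:phi}
\end{equation}
This is least-squares denoising with some observations missing. The shapes with a single positive slope give TV and truncated TV terms $\min\{w|t|,C\}$. A simple example of any other kind is their sum $\varphi(t)=|t|+\min\{|t|,1\}$. Logarithms are in base 2, and implicit constants may depend on $\varphi$ and on the number of pieces per term.

\paragraph{Lower bounds}
Our main results apply to every shape other than TV and truncated TV.

\begin{theorem}\label{th:size}
Let $\varphi$ be a shape with at least two distinct positive slopes. For every large $n$ there is a $\varphi$-instance with $n$ nodes whose root message has at least $n^{\frac12\log n-O(\log\log n)}$ pieces.
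\end{theorem}

The obstacle is not specific to message passing. Recall that the Exponential Time Hypothesis (ETH) asserts that 3-SAT with $v$ variables needs time $2^{\Omega(v)}$~\cite{IPZ}.

\begin{theorem}\label{th:eth}
Let $\varphi$ be a shape with at least two distinct positive slopes. Assuming ETH, no algorithm computes the minimum value of $\varphi$-instances in time $n^{o(\log n)}$, even if all input numbers have $O(\log^2 n)$ bits.
\end{theorem}

Both theorems remain true if the condition $a_i\in\{0,1\}$ is replaced by $a_i>0$. If $\varphi$ is unbounded, as in the example above, one can then also require $\theta_{ij}=1$ on all edges (Sec.~\ref{sec:extensions}).

\paragraph{Upper bound}
The exponent in Theorem~\ref{th:size} is optimal, including the constant $\frac12$.

\begin{theorem}\label{th:upper}
Under the two assumptions above, every message has at most $n^{\frac12\log n+O(\log\log n)}$ pieces. A minimizer can be computed in time $n^{\frac12\log n+O(\log\log n)}$ times a polynomial in the input length.
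\end{theorem}

Thus, under ETH, the problems in Theorem~\ref{th:eth} are neither polynomially solvable nor NP-hard, and the algorithm of~\cite{KPR} is optimal for them up to a constant factor in the exponent.

\paragraph{Truncated TV}
The condition on $\varphi$ cannot be removed, so we obtain a dichotomy over all shapes.

\begin{theorem}\label{th:ttv}
Suppose, in addition to the two assumptions above, that $f_{ij}(t)=\min\{w_{ij}|t|,C_{ij}\}$ with $C_{ij}\in[0,+\infty]$ for all edges. Then every message has $n^{O(1)}$ pieces, and a minimizer can be computed in polynomial time.
\end{theorem}

\subsection{Related work}
\paragraph{Non-convex TV on trees}
The closest works are~\cite{KPR} and its continuation by Kuric, Ahmetspahic and Pock~\cite{KAP}. The latter treats piecewise-quadratic unary and pairwise terms, with exponential worst-case time and memory in the non-convex case. For the class considered here we know of no earlier subexponential bound on the messages, and of no superpolynomial lower bound. The NP-hardness result of Alexeev and Ward~\cite{AW} concerns a different model, with truncated quadratic penalties and a general linear operator in the data term.

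\paragraph{Other continuous problems on trees}
For several related non-convex problems the messages turn out to be small. There are $O(n^2)$ algorithms on trees for convex quadratic optimization with indicators~\cite{BFGK} and for box-constrained quadratic programs~\cite{DK}. Li and Han~\cite{LH} give a polynomial algorithm for the Potts penalty on trees, for a class of unaries that includes piecewise polynomials. Theorem~\ref{th:ttv} is a counterpart of their result for truncated TV. Theorems~\ref{th:size} and~\ref{th:eth} show that such results stop once a second positive slope is allowed.

\paragraph{Techniques}
The growth rate $n^{\Theta(\log n)}$ is known from parametric shortest paths, where the upper bound is due to Gusfield~\cite{Gusfield} and the lower bound to Carstensen~\cite{Carstensen}; see also~\cite{MS}. Our construction follows the same recursive pattern as that lower bound: a few copies of the previous level, together with some new edges, multiply the number of pieces by a large factor. The gadget is different, since our graph is a tree. The upper bounds use the balanced splitting of formulas, as in Brent~\cite{Brent}. The composition rule in Sec.~\ref{sec:ttv} is a non-convex analogue of the rule for composing clipping maps in~\cite[Sec.~4.3]{KPR}.

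\section{Preliminaries}\label{sec:prelim}
A {\em quadratic} is a polynomial of degree at most two. For a continuous piecewise-quadratic function $h$, let $p(h)$ be its number of pieces. A {\em well} of $h$ is a local minimizer that has no neighborhood on which $h$ is constant. We write $h^\sigma(z)=h(z)-\sigma z$, and let $q(h)$ be the maximum over $\sigma\in\R$ of the number of wells of $h^\sigma$. A well is a breakpoint or the vertex of a piece, so $q(h)\le 2p(h)$.

We use one standard fact about Davenport--Schinzel sequences~\cite{SA}. The lower envelope of $N\ge2$ quadratics, each restricted to an interval, has $O(N\log N)$ pieces and can be computed with $O(N\log^2N)$ operations.

\paragraph{Min-convolution}
Let $(h\otimes g)(z)=\inf_x[h(x)+g(z-x)]$. Suppose that $h$ is continuous and piecewise-quadratic, $g$ is admissible, and $h\otimes g$ is finite. Then the infimum is attained, $h\otimes g\le h$, and $h\otimes g$ is Lipschitz because $g$ is.

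An admissible function is non-negative and subadditive. For two arguments of the same sign subadditivity follows from concavity, and for opposite signs from monotonicity. For admissible $g_1,\ldots,g_L$ this gives
\begin{equation}
g_1\otimes\cdots\otimes g_L=\min\{g_1,\ldots,g_L\}
\label{eq:path}
\end{equation}
(cf.~\cite[Sec.~3.2]{KPR}). Indeed, the right-hand side is admissible, hence subadditive, which gives ``$\ge$''. Assigning the whole argument to one factor gives ``$\le$''.

\paragraph{Dynamic programming}
Edges are directed toward a root $r$. The messages are
\begin{equation}
\widehat M_i=f_i+\sum_{(k,i)\in E}M_{ki},\qquad M_{ij}=\widehat M_i\otimes f_{ij}.
\label{eq:dp}
\end{equation}
They are finite because $f$ is bounded below, and the root message is $\widehat M_r(z)=\min\{f(x)\mid x_r=z\}$. A minimizer of $f$ is obtained by minimizing $\widehat M_r$ and then tracing the minimizers in~\eqref{eq:dp} back to the leaves~\cite[Sec.~2]{KPR}. The next statement, proved in Appendix~\ref{sec:bits}, reduces the running times in Theorems~\ref{th:upper} and~\ref{th:ttv} to the bounds on the number of pieces.

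\begin{proposition}\label{prop:bits}
If every message has at most $P\ge2$ pieces, then a rational minimizer of $f$ can be computed in time $P\log^2P$ times a polynomial in the input length.
\end{proposition}

\paragraph{Formulas}
For the upper bounds we view~\eqref{eq:dp} as a {\em formula}, that is, a rooted tree with gates of three kinds. A leaf holds a continuous piecewise-quadratic function with $O(1)$ pieces. A sum gate adds its two inputs. A convolution gate maps its input $h$ to $h\otimes g$, where $g$ is admissible with $O(1)$ pieces; we require the result to be finite. The {\em size} of a formula is its number of gates. Every message is computed by a formula of size at most $3n$. Given a path of gates leading to the output, the input of a sum gate that does not come along the path is called a {\em side input}.

\section{Lower bounds}\label{sec:lower}
Fix a shape $\varphi$ with at least two distinct positive slopes. We say that an instance {\em represents} a finite non-empty set $S\subset\R$ {\em at radius} $\rho>0$ if, for some number $e$ called the {\em offset}, the function $H=\widehat M_r-e$ satisfies
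\begin{equation}
\min\{H(z),\rho^2\}=\min\{\dist(z,S)^2,\rho^2\}\qquad\forall z\in\R.
\label{eq:represent}
\end{equation}
In this case $H\ge0$, the zero set of $H$ is $S$, and $S$ is also represented at every smaller radius. Adding a constant to all $y_i$ translates $S$ by that constant. A set is {\em $s$-separated} if its distinct points are at distance at least $s$.

The first lemma is the core of the construction. It passes from $S$ to the sumset $S+D$, at a cost that is only additive in $|D|$. The second lemma iterates the first. They are proved in Sec.~\ref{sec:gadget} and~\ref{sec:digits}.

\begin{lemma}\label{lemma:gadget}
There is an integer $K=K(\varphi)\ge2$ with the following property. Suppose that $S$ is $K\rho$-separated and is represented at radius $\rho$ by a $\varphi$-instance with $n$ nodes. Let $D\subset[0,\rho/K]$ be finite and non-empty. Then $S+D$ is represented at radius $\rho/K$ by a $\varphi$-instance with $2n+|D|-1$ nodes.
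\end{lemma}

\begin{lemma}\label{lemma:digits}
Let $k,W\ge1$ and $L_1,\ldots,L_k\in[1,2^k]$ be integers, and let $b_{ij}\in[0,W]$ be integers for $1\le i\le k$ and $0\le j<L_i$. Put
$$
\rho_i=W(2^{k+1}K^2)^{k-i},\qquad D_i=\{2K\rho_i\,j+b_{ij}\mid 0\le j<L_i\},\qquad S=D_1+\cdots+D_k.
$$
Then $S$ is $K$-separated, $|S|=L_1\cdots L_k$, and $S$ is represented at radius $1$ by a $\varphi$-instance with $n_k$ nodes, where $n_0=1$ and $n_i=2n_{i-1}+L_i-1$. The parameters of the instance and its offset are rationals with $O(k^2+\log W)$ bits, and can be computed in time polynomial in $n_k$ and $\log W$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:size}]
Apply Lemma~\ref{lemma:digits} with $W=1$, $b_{ij}=0$ and $L_i=2^i$. Then
$$
n_k=k2^k+1,\qquad |S|=2^{k(k+1)/2}.
$$
Near each $c\in S$ the root message equals $e+(z-c)^2$, so it has at least $|S|$ pieces. Given $n$, take the largest $k$ with $n_k\le n$, so that $k\ge\log n-\log\log n-O(1)$. Pad the tree with leaves that have $a_i=0$; they send the zero message.
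\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eth}]
We reduce from Subset Sum with $N$ non-negative integer items and a target $\tau\ge0$, all having $O(N)$ bits. Under ETH this problem has no $2^{o(N)}$ algorithm, by the sparsification lemma~\cite{IPZ} and the textbook reduction from 3-SAT~\cite[Sec.~34.5.5]{CLRS}.

After adding zero items we may assume $N=k^2$. In the manner of~\cite{HS}, split the items into $k$ groups of size $k$, and list the $L_i=2^k$ subset sums $b_{ij}$ of group $i$. Let $W$ be the maximum of $1$, $\tau$ and the sum of all items. Apply Lemma~\ref{lemma:digits} twice with these $W$ and $L_i$: once with the numbers $b_{ij}$, and once with zeros in their place. Translate the second instance by $\tau$. The two instances represent the sets of integers
$$
S=\Big\{\sum_{i=1}^k(2K\rho_i\,j_i+b_{ij_i})\Big\},\qquad S'=\Big\{\tau+\sum_{i=1}^k2K\rho_i\,j'_i\Big\},
$$
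where all $j_i$ and $j'_i$ range over $\{0,\ldots,2^k-1\}$. A common point of $S$ and $S'$ corresponds to an equation
$$
\sum_i2K\rho_i(j_i-j'_i)=\tau-\sum_i b_{ij_i}.
$$
The left-hand side is a multiple of $2KW$ and the right-hand side lies in $[-W,W]$, so both vanish. Conversely, if $\sum_ib_{ij_i}=\tau$, then the equation holds with $j'=j$. Hence $S\cap S'\ne\varnothing$ exactly when the Subset Sum instance has a solution.

Join the two roots by an edge with the term $w\varphi(t)$, where the constant $w$ satisfies $w\varphi(\frac13)\ge\frac19$. Let $e,e'$ be the two offsets and $H,H'$ the functions from~\eqref{eq:represent}. The minimum of the joined instance is
$$
e+e'+\min_{z,z'}\,[H(z)+H'(z')+w\varphi(z'-z)].
$$
If $S\cap S'\ne\varnothing$, this equals $e+e'$. Otherwise it is at least $e+e'+\frac19$. Indeed, if $H(z)$ and $H'(z')$ are both below $\frac19$, then $z$ and $z'$ lie within $\frac13$ of two different integers, and so $|z'-z|\ge\frac13$.

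The joined instance has $n=2(4^k-2^k+1)$ nodes. Thus $\log^2n=\Theta(N)$, all numbers have $O(\log^2n)$ bits, and the reduction takes time $2^{O(k)}$. An $n^{o(\log n)}$ algorithm would solve Subset Sum in time $2^{o(N)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:gadget}}\label{sec:gadget}
The idea is as follows. Take two parabolic wells at distance $\delta$, and join their variables by an edge whose term has slope $2d$ near $\delta$. Each variable is then pulled out of its well by $d$. We tune the intercepts so that many values of $d$ give the same total cost, and use a path to offer all of them. Pairwise terms depend only on differences, so one path serves all points of $S$ at once.

\paragraph{Scaling}
Replacing $f(x)$ by $\lambda^2f(x/\lambda)$, for $\lambda>0$, maps $\varphi$-instances to $\varphi$-instances. It multiplies $S$ and $\rho$ by $\lambda$ and the offset by $\lambda^2$. We may therefore assume $\rho=1$.

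\paragraph{Pairwise terms}
The second linear piece of $\varphi$ on $[0,+\infty)$ has a positive slope by assumption, and a positive intercept by concavity. By rescaling both axes we obtain a shape $\varphi_0$, which defines the same class of instances, such that
$$
\varphi_0(t)=A+t\qquad\mbox{for }t\in[\delta-3,\delta+3],
$$
with rational $A>0$ and $\delta>3$. Define
$$
d_0=\frac1{4(A+\delta)},\qquad \gamma=\frac12-2d_0^2,\qquad \theta_d=\frac{\gamma+2d^2-2d\delta}{2dA}.
$$
Then $d_0<\frac1{12}$ and $\theta_{d_0}=1$. By continuity there is an integer $K\ge\max\{2\delta+2,\,2/d_0\}$ such that, with $\varepsilon=1/K$, every $d\in[d_0-\varepsilon,d_0]$ satisfies $\theta_d>0$ and $[\delta-2,\delta+2]\subseteq\theta_d\cdot[\delta-3,\delta+3]$. Note that $d\ge\varepsilon$ for these $d$, and that $\gamma+\varepsilon^2<1$.

The function $g_d(t)=2d\theta_d\,\varphi_0(t/\theta_d)$ is a pairwise term of the form~\eqref{eq:phi}, and
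\begin{subequations}\label{eq:gd}
\begin{align}
g_d(t)&=\gamma+2d^2+2d(t-\delta)&&\mbox{if }|t-\delta|\le2,\label{eq:gd:a}\\
g_d(t)&\ge g_d(\delta)=\gamma+2d^2&&\mbox{if }|t|\ge\delta.\label{eq:gd:b}
\end{align}
\end{subequations}
Completing the squares in~\eqref{eq:gd:a} gives
\begin{equation}
u^2+g_d(\delta-u-v)+v^2=\gamma+(u-d)^2+(v-d)^2\qquad\forall u,v\in[-1,1].
\label{eq:squares}
\end{equation}

\paragraph{The instance}
Take two copies of the given instance, the first translated by $d_0-\delta$ and the second by $d_0$. Connect the first root to the second by a path with $|D|$ edges, carrying the terms $g_d$ for $d\in d_0-D$. The $|D|-1$ inner nodes of the path get $a_i=0$. The root of the second copy is the new root. By~\eqref{eq:path} its message is $2e+G$, where
$$
G(z)=\min_{x\in\R,\ d\in d_0-D}\ [H(x+\delta-d_0)+g_d(z-x)+H(z-d_0)].
$$
We show that $\min\{G(z)-\gamma,\varepsilon^2\}=\min\{\dist(z,S+D)^2,\varepsilon^2\}$. This proves the lemma, with the new offset $2e+\gamma$.

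\paragraph{Proof of ``$\ge$''}
Suppose that $G(z)<\gamma+\varepsilon^2$, and let $(x,d)$ attain the minimum. All three terms are non-negative, so both values of $H$ are below $1$. By~\eqref{eq:represent} they are equal to $u^2$ and $v^2$, where
$$
x+\delta-d_0=c+u,\qquad z-d_0=c'-v,\qquad c,c'\in S,\qquad |u|,|v|<1.
$$
Then $z-x=(c'-c)+\delta-u-v$. If $c\ne c'$, we get $|z-x|\ge K-\delta-2\ge\delta$. By~\eqref{eq:gd:b} this implies $G(z)\ge\gamma+2d^2>\gamma+\varepsilon^2$, a contradiction. So $c=c'$, and~\eqref{eq:squares} yields
$$
G(z)-\gamma\ge(v-d)^2=(c+(d_0-d)-z)^2\ge\dist(z,S+D)^2.
$$

\paragraph{Proof of ``$\le$''}
Suppose that $\dist(z,S+D)<\varepsilon$. Write a nearest point as $c+(d_0-d)$ with $c\in S$ and $d_0-d\in D$. Put $u=d$, $v=c+d_0-z$ and $x=c+u-\delta+d_0$. Then $|v-d|<\varepsilon$, so $|u|,|v|<1$. By~\eqref{eq:represent}, $H(c+u)\le u^2$ and $H(c-v)\le v^2$. Now~\eqref{eq:squares} gives $G(z)-\gamma\le(v-d)^2=\dist(z,S+D)^2$.\qed

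\subsection{Proof of Lemma~\ref{lemma:digits}}\label{sec:digits}
Let $S_0=\{0\}$ and $S_i=S_{i-1}+D_i$. We show by induction that $S_i$ is $K\rho_i$-separated, has $L_1\cdots L_i$ points, and is represented at radius $\rho_i$ with $n_i$ nodes. For $i=0$, take one node with the unary term $z^2$.

For $i\ge1$ we have $0\le b_{ij}\le\rho_i$. Hence $D_i$ has $L_i$ points, is $K\rho_i$-separated, and lies in $[0,2^{k+1}K\rho_i]=[0,\rho_{i-1}/K]$. Lemma~\ref{lemma:gadget} represents $S_i$ at radius $\rho_{i-1}/K\ge\rho_i$ with $n_i$ nodes. Two translates of $D_i$ by different points of $S_{i-1}$ are at distance at least $K\rho_{i-1}-\rho_{i-1}/K\ge\rho_{i-1}\ge K\rho_i$. This completes the induction. Since $\rho_k=W\ge1$, the claims about $S=S_k$ follow.

Each edge parameter introduced in step $i$ is a fixed rational function of $\rho_{i-1}$ and one element of $D_i$. Each data value is a sum of $k$ translations, the $i$-th being $d_0\rho_{i-1}$ or $(d_0-\delta)\rho_{i-1}$. The offsets satisfy $e_0=0$ and $e_i=2e_{i-1}+\gamma\rho_{i-1}^2$. All these numbers have $O(\log\rho_0)=O(k^2+\log W)$ bits and are computable within the stated time.\qed

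\subsection{Extensions}\label{sec:extensions}
The form~\eqref{eq:phi} can be traded for other natural restrictions.

\begin{proposition}\label{prop:variants}
Let $\varphi$ be a shape with at least two distinct positive slopes. Theorems~\ref{th:size} and~\ref{th:eth} also hold for each of the following classes of instances with unaries $a_i(z-y_i)^2$:
\begin{itemize}
\item[(i)] all $a_i$ are positive, and $f_{ij}(t)=w_{ij}\varphi(t/\theta_{ij})$;
\item[(ii)] all $a_i$ are positive, and $f_{ij}(t)=w_{ij}\varphi(t)$, provided that $\varphi$ is unbounded;
\item[(iii)] all $a_i$ equal $1$, the $f_{ij}$ are even admissible functions with any number of pieces, and the total number of pieces of all terms is $O(n)$, where $n$ is now the size parameter.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $R$ be an integer with $O(\log^2n)$ bits such that $[-R,R]$ contains all $y_i$ and the represented sets. Give every node with $a_i=0$ the unary term $z^2/(18nR^2)$. Projecting all labels to $[-R,R]$ increases no term of the old objective. So the minimum, and each value $\widehat M_r(z)$ with $|z|\le R$, increases by at most $\frac1{18}$, and no value decreases. In Theorem~\ref{th:eth} a gap of $\frac1{18}$ remains. In Theorem~\ref{th:size} we get $\widehat M_r(c)\le e+\frac1{18}$ and $\widehat M_r(c\pm1)\ge e+1$ for all $c\in S$. Hence $\widehat M_r$ has at least $|S|$ wells, and at least $|S|/2$ pieces.

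(ii) We have $\varphi(t)=A_0+s_0t$ for $t\ge t_0$, with $A_0,s_0>0$. At radius $\rho$, the construction of Sec.~\ref{sec:gadget} uses the pairwise terms $\rho^2g_d(t/\rho)$. Replace each of them by
$$
\tilde g(t)=w\varphi(t)-\lambda t,\qquad w=\rho^2(\gamma+2d^2-2d\delta)/A_0,\qquad \lambda=ws_0-2d\rho.
$$
The factor $\gamma+2d^2-2d\delta=2dA\theta_d$ is bounded away from zero on $[d_0-\varepsilon,d_0]$. So $\lambda\ge0$ and $\rho(\delta-2)\ge t_0$ once $\rho$ exceeds a constant. All radii $\rho_i$ are at least $W$, and we may take $W$ above this constant.

On $[0,+\infty)$ the function $\tilde g$ is concave with final slope $2d\rho>0$, and $\tilde g(-t)=w\varphi(t)+\lambda t\ge\tilde g(t)$ for $t\ge0$. Thus $t\mapsto\rho^{-2}\tilde g(\rho t)$ is admissible and satisfies~\eqref{eq:gd}. The computation of the messages and the argument in (i) use no other property of $g_d$. After making the weights positive as in (i), move the linear terms $-\lambda(x_j-x_i)$ into the unaries and complete the squares. This changes $f$ and $\widehat M_r$ by a known constant, and all numbers still have $O(\log^2n)$ bits.

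(iii) Omit the padding, and replace each path introduced in Sec.~\ref{sec:gadget} by a single edge that carries the minimum of the terms on the path. By~\eqref{eq:path} the root message is unchanged. For a path with $L$ edges the new term is a minimum of $O(L)$ lines on each half-line, so it has $O(L)$ pieces.
\end{proof}

\section{Upper bound}\label{sec:upper}
We analyze a whole path of gates at once. Let $u_0,\ldots,u_\ell$, with $\ell\ge1$, be continuous piecewise-quadratic functions, and let $h_0=u_0$. Each step $t=1,\ldots,\ell$ is of one of two kinds:
\begin{itemize}
\item a {\em sum step} $h_t=h_{t-1}+u_t$;
\item a {\em convolution step} $h_t=h_{t-1}\otimes g_t$, where $g_t$ is admissible with $O(1)$ pieces, $h_t$ is finite, and $u_t=0$.
\end{itemize}
Put $U_t=u_t+\cdots+u_\ell$. Let $T$ be the sum of $p(u_t)$ over $t=0$ and all sum steps.

Split the pieces of each $g_t$ at zero, so that a piece is a function $\xi\mapsto C+\sigma\xi$ on the positive or on the negative side. For every convolution step $t$, every piece of $g_t$ and every well $x$ of $h_{t-1}^\sigma$, define the {\em arc}
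\begin{equation}
z\ \mapsto\ h_{t-1}(x)+C+\sigma(z-x)+U_t(z).
\label{eq:arc}
\end{equation}
Its domain is $(x,+\infty)$ for a piece on the positive side, and $(-\infty,x)$ for a piece on the negative side. The next two lemmas are proved in Sec.~\ref{sec:arcs} and~\ref{sec:count}.

\begin{lemma}\label{lemma:arcs}
The function $h_\ell$ is the pointwise minimum of $U_0$ and the arcs~\eqref{eq:arc}. It is continuous and piecewise-quadratic.
\end{lemma}

\begin{lemma}\label{lemma:count}
(a) $q(h_\ell)\le 2T+O\big(\sum_t q(U_t)\big)$, where the sum is over the convolution steps.\\
(b) $p(h_\ell)=O(N\log N)$, where $N=1+\ell\cdot\big(T+\max_{t<\ell}q(h_t)\big)$.
\end{lemma}

Keeping separate counts of wells and pieces is what gives the constant $\frac12$.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\beta(m)\ge1$ be the least number such that every function $h$ computed by a formula of size $s\le m$ satisfies
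$$
p(h)\le s\,\beta(m)\qquad\mbox{and}\qquad q(h)\le\beta(m).
$$
Clearly $\beta(1)=O(1)$. Let $m\ge2$ be a power of two, write $B=\beta(m/2)$, and let $h$ be computed by a formula of size $s\in[2,m]$.

Let $v$ be the lowest gate whose subformula has size greater than $s/2$; it is not a leaf. Let $h_0$ be an input of $v$, and let $h_1,\ldots,h_\ell=h$ be the functions on the path from $v$ to the output. The formulas for $h_0$ and for the side inputs are disjoint, and each has size at most $s/2$. Hence $T\le sB$.

For a convolution step $t$, the function $U_t$ is a sum of side inputs of gates strictly above $v$. Fewer than $s/2$ gates lie outside the subformula of $v$. So $U_t$ is either zero or computed by a formula of size less than $s/2$, and in both cases $q(U_t)\le B$. Lemma~\ref{lemma:count}(a) gives $q(h)=O(sB)$.

The same bound applies to every subformula, so $q(h_t)=O(sB)$ for all $t$. Lemma~\ref{lemma:count}(b) then applies with $N=O(s^2B)$, and gives $p(h)=O(s^2B\log(sB))$. We conclude that
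$$
\beta(m)=O\big(m\,B\log(mB)\big).
$$
For $\alpha_j=\log\beta(2^j)$ this reads $\alpha_j\le\alpha_{j-1}+j+\log(j+\alpha_{j-1})+O(1)$. Induction first gives $\alpha_j=O(j^2)$. Substituting this into the logarithm and summing gives $\alpha_j\le\frac12j^2+O(j\log j)$. It remains to take $j=\lceil\log 3n\rceil$ and apply Proposition~\ref{prop:bits}.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:arcs}}\label{sec:arcs}
By induction on $\ell$, the functions $h_0,\ldots,h_{\ell-1}$ are continuous and piecewise-quadratic. So there are finitely many arcs, and $h_\ell$ is continuous. It suffices to prove the first claim.

Every step satisfies $h_t\le h_{t-1}+u_t$. Therefore $h_\ell\le U_0$, and $h_\ell\le h_t+U_t$ for each convolution step $t$. By concavity, $g_t(\xi)\le C+\sigma\xi$ on the whole half-line that contains the piece. Hence every arc is at least $h_\ell$ on its domain.

Now fix $z$. If $h_t(z)=h_{t-1}(z)$ for all convolution steps, then $h_\ell(z)=U_0(z)$. Otherwise let $t$ be the last convolution step with $h_t(z)<h_{t-1}(z)$, so that $h_\ell(z)=h_t(z)+U_t(z)$. The minimizers of $x\mapsto h_{t-1}(x)+g_t(z-x)$ form a non-empty closed set that does not contain $z$. Let $x$ be one closest to $z$, and let $C+\sigma\xi$ be a piece of $g_t$ that contains $\xi=z-x$. For all $x'$ near $x$,
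$$
h_{t-1}(x')+C+\sigma(z-x')\ \ge\ h_{t-1}(x')+g_t(z-x')\ \ge\ h_t(z).
$$
Both inequalities are equalities at $x'=x$, and the second is strict when $x'$ lies strictly between $x$ and $z$. So $x$ is a well of $h_{t-1}^\sigma$, and the corresponding arc takes the value $h_\ell(z)$ at $z$.\qed

\subsection{Proof of Lemma~\ref{lemma:count}}\label{sec:count}
\paragraph{Wells}
Fix $\mu\in\R$ and let $z$ be a well of $h_\ell^\mu$. By Lemma~\ref{lemma:arcs} there is a function $\psi$, either $U_0$ or an arc, with $\psi\ge h_\ell$ near $z$ and $\psi(z)=h_\ell(z)$. Here we use that arcs have open domains. Then $z$ is a local minimizer of $\psi^\mu$. Moreover, $\psi^\mu$ takes larger values arbitrarily close to $z$, since $h_\ell^\mu$ does. So $z$ is a well of $\psi^\mu$.

If $\psi=U_0$, there are at most $2p(U_0)\le2T$ choices for $z$. If $\psi$ is the arc~\eqref{eq:arc}, then $z$ is a well of $U_t^{\mu-\sigma}$, a function that does not depend on $x$. Each of the $O(1)$ slopes $\sigma$ of $g_t$ thus accounts for at most $q(U_t)$ choices. This proves (a).

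\paragraph{Pieces}
The breakpoints of $u_0,\ldots,u_\ell$ cut $\R$ into at most $T$ open intervals, and every $U_t$ is a quadratic on each of them. For such an interval $I$, let $N_I$ be the number of arcs with $x\in I$. Every other arc is defined on all of $I$ or nowhere on $I$. Arcs of the former type that share the step $t$ and the piece of $g_t$ differ by constants, so only the lowest is needed.

On $I$, therefore, $h_\ell$ is a lower envelope of $N_I+O(\ell)$ quadratics restricted to intervals. We have $\sum_I N_I=O(\ell\max_{t<\ell}q(h_t))$, so these counts add up to $O(N)$. The envelope bound from Sec.~\ref{sec:prelim} proves (b).\qed

\section{Truncated TV}\label{sec:ttv}
In this section all convolution gates use functions $g(t)=\min\{w|t|,C\}$. In Sec.~\ref{sec:lower} a path with $L$ edges turned every well into $L$ pieces. We show that with truncated TV a path acts locally like a single edge.

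Fix a compact interval $I_0$, and let $p_0(h)$ be the number of pieces of $h$ on $I_0$. No constant below depends on $I_0$, so it suffices to bound $p_0$. For a compact interval $I$ and affine functions $a\le b$ on $I$, define for $z\in I$
$$
(\Env^I_{a,b}h)(z)=\min_{x\in I}\,[h(x)+d_{a,b}(x,z)],\qquad d_{a,b}(x,z)=\max\Big\{\int_x^za,\ \int_x^zb\Big\}.
$$
Thus $d_{a,b}(x,z)$ equals $\int_x^zb$ for $x\le z$ and $\int_x^za$ for $x\ge z$. It satisfies the triangle inequality, being a maximum of two additive functions. The TV term $w|z-x|$ corresponds to $(a,b)=(-w,w)$.

Let $h_1,h_2$ be continuous and piecewise-quadratic. A {\em description} of $h_2$ in terms of $h_1$ is a subdivision of $I_0$ into finitely many compact intervals $I$, with an identity on each $I$ of one of the forms
\begin{equation}
h_2=\psi\qquad\mbox{or}\qquad h_2=\min\{\psi,\ F+\Env^I_{a,b}h_1\}.
\label{eq:description}
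\end{equation}
Here $\psi$ is continuous and piecewise-quadratic, $F$ is a quadratic, and $\psi,F,a,b$ may depend on $I$. The {\em cost} of the description is the total number of pieces of the functions $\psi$; it is at least the number of intervals. Let $\nu(h_1,h_2)$ be the least cost. This number can be small even when both functions have many pieces.

\begin{lemma}\label{lemma:nu}
There is an absolute constant $c$ such that for all continuous piecewise-quadratic functions $h_1,h_2,h_3,u$:
\begin{itemize}
\item[(a)] $\nu(h_1,h_1+u)\le p_0(u)$, and $\nu(h_1,h_1\otimes g)\le c$ if $g$ is a truncated TV term and $h_1\otimes g$ is finite;
\item[(b)] $p_0(h_2)\le c\,(p_0(h_1)+\nu(h_1,h_2))$;
\item[(c)] $\nu(h_1,h_3)\le c\,(\nu(h_1,h_2)+\nu(h_2,h_3))$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:ttv}]
Let $Q(m)$ be the supremum of the following quantities:
\begin{itemize}
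\item[(1)] $p_0(h)$, where $h$ is computed by a formula of size $s\le m$;
\item[(2)] $\nu(h_1,h_2)$, where $h_2$ is computed by a formula, $h_1$ is computed by a subformula, and $s\le m$ gates lie outside this subformula.
\end{itemize}
We have $Q(0)=1$ by part (a) with $u=0$. For $m\ge1$ put $Q'=Q(\lfloor m/2\rfloor)$. We show that $Q(m)=O(Q')$. This gives $Q(3n)=n^{O(1)}$, and the theorem follows by Proposition~\ref{prop:bits}.

In (1) we may assume $s\ge2$. Let $v$ be the lowest gate whose subformula has size greater than $s/2$, and let $h_v$ be its output. Each input of $v$ has at most $Q'$ pieces on $I_0$, so $p_0(h_v)=O(Q')$ by (a) and (b). Also $\nu(h_v,h)\le Q'$. Part (b) gives $p_0(h)=O(Q')$.

In (2) we may assume $s\ge1$. Give each gate above $h_1$ on the path to $h_2$ a weight equal to one plus the size of its side input, if it has one. The weights add up to $s$. Choose a gate $v$ on the path such that the parts before and after $v$ each have weight at most $s/2$. Each of these parts has a description of cost at most $Q'$. By (a), and the bound for (1) applied to the side input, the step across $v$ has a description of cost $O(Q')$. Two applications of (c) give $\nu(h_1,h_2)=O(Q')$.
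\end{proof}

\subsection{Proof of Lemma~\ref{lemma:nu}}
We need four properties of the operators $\Env$, and omit the interval $I$ when it is clear. We also use that the minimum of two piecewise-quadratic functions with $P_1$ and $P_2$ pieces has $O(P_1+P_2)$ pieces.

\paragraph{(E1) Algebra}
Directly from the definition, $\Env_{a,b}$ commutes with pointwise minima. For a quadratic $F$ with derivative $F'$, we have $\Env_{a,b}(F+h)=F+\Env_{a-F',\,b-F'}h$.

\paragraph{(E2) Restriction}
On a subinterval $J\subseteq I$, the function $\Env^I_{a,b}h$ is the minimum of $\Env^J_{a,b}h$ and two quadratics. Indeed, minimizing over $x\le\min J$ gives an antiderivative of $b$, and minimizing over $x\ge\max J$ gives an antiderivative of $a$.

\paragraph{(E3) Size}
If $h$ has $P$ pieces on $I$, then $\Env_{a,b}h$ has $O(P)$ pieces. By (E2), applied to the pieces of $h$, it suffices to treat $P=1$. In this case the minimum is attained at $x=z$, at an endpoint of $I$, or at an isolated zero of one of the affine functions $h'-a$ and $h'-b$. So $\Env_{a,b}h$ is the minimum of at most five functions with at most two pieces each.

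\paragraph{(E4) Composition}
Let $a\le b$ and $\bar a\le\bar b$ on $I$, and suppose that none of $a-\bar a$, $b-\bar b$, $b-\bar a$, $a-\bar b$ changes sign on $I$. We claim that $\Env_{\bar a,\bar b}\,\Env_{a,b}h$ is either a quadratic or equal to $\Env_{a^*,b^*}h$ for some affine $a^*\le b^*$. There are three cases.

Suppose that $\bar a\le b$ and $a\le\bar b$. Then $a^*=\max\{a,\bar a\}$ and $b^*=\min\{b,\bar b\}$ are affine, $a^*\le b^*$, and $d_{a^*,b^*}=\min\{d_{a,b},d_{\bar a,\bar b}\}$. By the triangle inequality for $d_{a^*,b^*}$,
$$
d_{a,b}(x,y)+d_{\bar a,\bar b}(y,z)\ge d_{a^*,b^*}(x,z),
$$
and equality holds for $y=x$ or for $y=z$. So the composition equals $\Env_{a^*,b^*}h$.

Suppose that $b\le\bar a$. Let $\tilde h=\Env_{a,b}h$ and $y_0=\max I$. For all $y,z\in I$,
$$
\tilde h(y)\ge\tilde h(y_0)-\int_y^{y_0}b,\qquad d_{\bar a,\bar b}(y,z)\ge\int_y^{y_0}\bar a+d_{\bar a,\bar b}(y_0,z).
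$$
Adding these shows that $\tilde h(y)+d_{\bar a,\bar b}(y,z)$ is minimized at $y=y_0$. So the composition is the quadratic $\tilde h(y_0)+\int_{y_0}^z\bar a$. The last case, $\bar b\le a$, is symmetric, with $y_0=\min I$.

\paragraph{Proof of (a) and (b)}
For $h_1+u$, subdivide $I_0$ at the breakpoints of $u$. Take $F=u$, let $\psi$ be a large constant, and let $b=-a$ be a Lipschitz constant of $h_1$ on $I_0$, so that $\Env_{a,b}h_1=h_1$.

On $I_0$, the function $h_1\otimes g$ is the minimum of $\Env^{I_0}_{-w,w}h_1$, two affine functions that account for $x\notin I_0$, and the constant $C+\inf h_1$ (omitted if $C=+\infty$). This proves (a). Part (b) follows by applying (E3) on every interval of a cheapest description.

\paragraph{Proof of (c)}
Take cheapest descriptions of $h_2$ in terms of $h_1$ and of $h_3$ in terms of $h_2$. Mark their data with subscripts $1$ and $2$ respectively, and let $N$ be the sum of their costs. The common refinement of the two subdivisions has at most $N$ intervals. On each interval where both identities are of the second form in~\eqref{eq:description}, put $\bar a=a_2-F_1'$ and $\bar b=b_2-F_1'$. Cut this interval into at most five parts on which the sign condition of (E4) holds for $(a_1,b_1)$ and $(\bar a,\bar b)$.

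By (E2), both descriptions carry over to this finer subdivision with the same $F_i,a_i,b_i$. On each new interval, $\psi_i$ is replaced by its minimum with at most two quadratics. The total cost remains $O(N)$.

Consider one interval of the finer subdivision. If $h_3=\psi_2$ there, we keep this identity. Otherwise (E1) gives
$$
h_3=\min\big\{\psi_2,\quad F_2+\Env_{a_2,b_2}\psi_1,\quad F_2+F_1+\Env_{\bar a,\bar b}\,\Env_{a_1,b_1}h_1\big\},
$$
where the third term is absent if $h_2=\psi_1$ is the identity on this interval. Let $\psi$ be the minimum of the first two terms. By (E3), its number of pieces is at most a constant times the total for $\psi_1$ and $\psi_2$. By (E4), the third term either has the form required in~\eqref{eq:description} or is a quadratic, which we absorb into $\psi$. Summing over the intervals, we obtain a description of cost $O(N)$.\qed

\section{Conclusion}
We have determined how far the exponential bound for message passing with piecewise-quadratic unaries and concave piecewise-linear pairwise terms can be improved. On trees the worst-case message size is $n^{(1/2+o(1))\log n}$. When edge weights and scales are part of the input, this size is reached by weighted least squares with every shape except TV and truncated TV. For those same shapes, ETH rules out time $n^{o(\log n)}$ for all exact algorithms.

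The lower bounds concern exact or very accurate solutions: neighboring wells in our instances are separated by an $n^{-\Theta(\log n)}$ fraction of the data range. They say nothing against approximate solutions on a grid of labels.

Three questions remain. We do not know the complexity for a fixed shape with two positive slopes when $a_i=1$ at every node, nor for a bounded shape of this kind when $\theta_{ij}=1$ on every edge. We also have not tried to optimize the degree of the polynomial in Theorem~\ref{th:ttv}.

\appendix
\section{Proof of Proposition~\ref{prop:bits}}\label{sec:bits}
By Lemma~\ref{lemma:arcs} with $\ell=1$, the function $h\otimes g$ is the lower envelope of $h$ and $O(p(h))$ half-lines. Each half-line starts at a well of $h^\sigma$ for a slope $\sigma$ of $g$. The wells are found by scanning the pieces of $h$, so a convolution takes $O(P\log^2P)$ operations. Sums are computed by merging lists of breakpoints, and each partial sum has at most $O(nP)$ pieces. It remains to bound the length of the numbers.

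Call $z$ a {\em convex kink} of a function if its left derivative at $z$ is smaller than its right derivative. By induction over the gates, every convex kink is a breakpoint of a unary term. For a sum this is clear. A function $h\otimes g$ is touched from above at each point $z$ by $h$ or by a line, and a function that touches a convex kink from above has a convex kink there too. So every convex kink of $h\otimes g$ is one of $h$.

At a well $x$ of $h^\sigma$, the left derivative of $h$ is at most $\sigma$ and the right derivative is at least $\sigma$. Either $x$ is a convex kink, and thus an input number, or both derivatives equal $\sigma$. In the second case, since $h^\sigma$ is not constant near $x$, some piece $c_2z^2+c_1z+c_0$ containing $x$ has $c_2\ne0$, and $x=(\sigma-c_1)/(2c_2)$.

Consider a piece of the output of a formula of size $s$. By induction, its coefficients $c_2$ and $c_1$ are sums of at most $s$ input coefficients. Hence all wells used above are rationals of polynomial length. The half-line that starts at $x$ has the constant term $c_0+[c_2x^2+(c_1-\sigma)x+C]$. By a second induction, $c_0$ is a sum of at most $s$ numbers, each an input coefficient or a bracket of this form. So $c_0$ is also a rational of polynomial length. Each breakpoint is a root of the difference of two adjacent pieces, and such roots can be compared exactly in polynomial time.

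In the backward pass we take for $x_r$ a well at which $\widehat M_r$ is minimal, or $x_r=0$ if $\widehat M_r$ is constant. For an edge $(i,j)$, Lemma~\ref{lemma:arcs} shows that an optimal $x_i$ can be found among $x_j$ and the wells used to compute $M_{ij}$. All labels are therefore rationals of polynomial length.\qed

\end{document}
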